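# A critical bandwidth and rank reversal in extreme value index screening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yoshida and Umezu screen covariates for the extreme value index with marginal utilities built from a large-bandwidth kernel Pickands estimator. We ask in what order these utilities place the covariates. For heavy tails with a monotone index, and for a class of copulas that includes the Gaussian, the answer changes abruptly at an explicit bandwidth $h^*<1$. Below $h^*$, the active covariates come first. At $h^*$, the covariates are ordered by the value of a convex program. Above $h^*$, this order is reversed: inactive covariates associated with the active set overtake all active covariates, and weaker associations rank higher. For Gaussian copulas we find the sharp order of the number of covariates that must be retained. Under positive equicorrelation, all of them must be. The same mechanism prevents sign recovery by $\ell_1$-penalized tail index regression in designs that satisfy the irrepresentable condition.

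## 1 Introduction

The extreme value index (EVI) determines how fast the tail of a distribution decays, and in applications it often varies with covariates. Wang and Tsai [13] modeled this dependence log-linearly, and Daouia et al. [2] estimated it with a kernel version of the Pickands estimator. For many covariates, Sasaki et al. [11] studied an $\ell_1$-penalized version of the log-linear model.

Yoshida and Umezu [16] instead adapted the sure independence screening (SIS) of Fan and Lv [3]. They compute a kernel Pickands estimator for each covariate separately and use its distance from the unweighted estimator as a utility. For stability, their bandwidth is so large that each fit uses the whole sample. Their main theorem states that the active covariates exceed a small threshold with high probability.

A screening method is useful only if it also discards inactive covariates. In generalized linear models, Fan and Song [4] bounded the size of the selected set through the largest eigenvalue of the covariance matrix. No such bound is given in [16], where the separation of active from inactive utilities is an assumption, their condition (C5). This raises the question of the present paper: *where in the ranking do the active covariates end up, and how does this depend on the bandwidth?*

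Two earlier findings are closely related. First, the EVI of a heavy-tailed mixture is the largest EVI of its components; see Haxholli and Lorenzi [7], and Gardes and Podgorny [5] for its use in dimension reduction. Second, Yang [14, 15] showed that the covariates of extreme observations concentrate where the tail is heaviest. As a result, the design of tail index regression degenerates and the signal of a global homogeneity test decays, although selecting extremes within groups can restore it. These results show that a signal weakens. To our knowledge, the signals of active and of correlated inactive covariates have not been compared, and it is this comparison that determines a ranking.

We attach to each covariate an exponent $\theta_j$ that depends on the copula and the directions of the effects, but not on their sizes. Active covariates have $\theta_j\ge1$. For a Gaussian copula with one active covariate, an inactive covariate with correlation $\rho$ has $\theta_j=\rho^2/(2-\rho^2)<1$. Let $L=\log(n/k)$, where $k$ is the intermediate sequence. For the Epanechnikov kernel, the utilities behave as follows.

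| Bandwidth | Active | Inactive, $0<\theta_j<1$ | Ranked first |
|---|---|---|---|
| $h<h^*$ | positive limit | $o(1)$ | active |
| $h=h^*$ | $\text{const}\cdot\theta_j^2L^{-2}$ | $\text{const}\cdot\theta_j^2L^{-2}$ | largest $\theta_j$ |
| $h>h^*$ | $\asymp h^{-4}L^{-4}$ | $h^{-4}L^{-2-2\theta_j+o(1)}$ | smallest $\theta_j$ |

The choices $h=1$ and $h\to\infty$ of [16] belong to the last row. So does every fixed bandwidth with the Gaussian kernel.

The reason is that a large-bandwidth utility measures how fast the law of a covariate moves as the threshold rises. An active covariate settles at its most dangerous value and then almost stops. A correlated inactive covariate lags behind and is still moving.

The paper is organized as follows. Section 2 describes the procedure and gives a toy example. Section 3 states the transition. Section 4 determines the size of the selected set for Gaussian designs, and Section 5 treats penalized regression. Section 6 discusses limitations. All proofs are in the Appendix.

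## 2 Ranking by marginal utilities

### 2.1 Screening procedure

Let $(Y_i,X_i)$, $i\le n$, be independent copies of $(Y,X)$, where $X=(X^{(1)},\ldots,X^{(p)})$ has standard uniform margins and $p$ may grow with $n$. Write $S(y\mid x)=P(Y\ge y\mid X=x)$, and let $\gamma(x)>0$ be its EVI. The active set is $\mathcal M=\{1,\ldots,s\}$, with $s$ fixed and $1\le s<p$. Thus $\gamma$ depends on $x^{\mathcal M}$ only. Put $\gamma_0=\max\gamma$.

For a weight function $W\ge0$, define
$$
\hat S_W(y)=\frac{\sum_iW(X_i)I(Y_i\ge y)}{\sum_iW(X_i)},\qquad \hat U_W(t)=\sup\{y:\hat S_W(y)\ge 1/t\},
$$
$$
\hat\gamma[W]=\log_2\frac{\hat U_W(n/k)-\hat U_W(n/(2k))}{\hat U_W(n/(2k))-\hat U_W(n/(4k))}.
$$
Fix a grid $0<z_1<\cdots<z_N<1$, symmetric about $1/2$, with $N\ge2$. The utility of [16] is
$$
\hat d_j=\frac1N\sum_{i=1}^N\{\hat\gamma[W_{ji}]-\hat\gamma[1]\}^2,\qquad W_{ji}(x)=K\Big(\frac{z_i-x^{(j)}}h\Big).
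$$
The selected set $\widehat{\mathcal M}$ consists of the covariates whose utility exceeds a threshold. The smallest such set that contains $\mathcal M$ has size
$$
R_n=\#\{j:\hat d_j\ge\min_{l\in\mathcal M}\hat d_l\}.
$$
Replacing $X^{(j)}$ by $1-X^{(j)}$ does not change $\hat d_j$, so we may orient each covariate as we wish. Throughout, $L=\log(n/k)\to\infty$.

### 2.2 The critical bandwidth

We treat the Epanechnikov kernel $K(u)=(1-u^2)_+$, for which we set $h^*=z_N$, and the Gaussian kernel $K(u)=e^{-u^2}$, for which we set $h^*=0$. In both cases $h^*$ is the infimum of the bandwidths at which all weights are positive on $[0,1]$.

A bandwidth sequence is *supercritical* if $h\ge h_0$ for a constant $h_0>h^*$. It is *critical* if $K$ is the Epanechnikov kernel and $h=h^*$. We write
$$
A_i=K(z_i/h),\qquad B_i=-K'(z_i/h)/h,
$$
using the left derivative if $z_i=h$.

### 2.3 Toy example

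Let $\gamma(x)=0.5\exp(-x^{(1)})$. Let $X$ have a trivariate Gaussian copula in which $X^{(2)}$ and $X^{(3)}$ have correlations $0.9$ and $0.3$ with $X^{(1)}$. The exponents defined below are $\theta_1=1$, $\theta_2\approx0.68$ and $\theta_3\approx0.05$.

With probability tending to one, the ranking at the critical bandwidth is $X^{(1)},X^{(2)},X^{(3)}$. At every larger fixed bandwidth it is $X^{(3)},X^{(2)},X^{(1)}$.

## 3 Asymptotic properties

We begin with bandwidths below the critical value, where two weak conditions suffice.

- **(A1)** For some $\zeta>0$, $S(y\mid x)=\omega(x)y^{-1/\gamma(x)}\{1+O(y^{-\zeta})\}$ as $y\to\infty$, uniformly in $x$ and $n$. Here $\gamma$ is a fixed positive continuous function of $x^{\mathcal M}$, and $\omega$ is uniformly bounded away from $0$ and $\infty$.
- **(A2)** For all nonempty open sets $B\subset(0,1)^s$ and $I\subset(0,1)$, $\inf_n\min_{j\notin\mathcal M}P(X^{\mathcal M}\in B,\ X^{(j)}\in I)>0$.

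The scale $\omega$ may depend on all $p$ covariates, and (A2) allows strong dependence.

**Theorem 1.** *Assume (A1), (A2) and $\log p/k\to0$. For the Epanechnikov kernel with fixed $h>0$, $\max_j|\hat d_j-d_j|\to0$ in probability, where*
$$
d_j=\frac1N\sum_{i=1}^N\Big\{\gamma_0-\sup_{x:\,|x^{(j)}-z_i|<h}\gamma(x)\Big\}^2 .
$$
*Suppose also that $\gamma$ has a unique maximizer $x_*\in[0,1]^s$ and that $h<\min_{l\in\mathcal M}\max_i|z_i-x_*^{(l)}|$. Then $d_j>0$ exactly when $j\in\mathcal M$, and $P(R_n=s)\to1$.*

Theorem 1 is a uniform sample version of the maximum principle in [5, 7]. Its bandwidth condition always holds if $h<z_N-1/2$. If $x_*$ is a vertex, the condition is $h<h^*$. For $h\ge h^*$ every $d_j$ is zero, and the ranking is decided by smaller terms. To identify them we impose the following conditions.

- **(A3)** The function $\gamma$ is continuously differentiable and is maximal only at one vertex, where its partial derivatives are nonzero. We orient the active covariates so that this vertex is the origin. The scale $\omega$ is a fixed continuous function of $x^{\mathcal M}$.
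- **(A4)** We have $X^{(j)}=\bar F_j(Z^{(j)})$, where $\bar F_j$ is the survival function of $Z^{(j)}$, and the law of $Z^{\mathcal M}$ does not depend on $n$. For $j\notin\mathcal M$, the vector $(Z^{\mathcal M},Z^{(j)})$ has density $e^{-\Psi_j}$ with $\Psi_j:\mathbb R^{s+1}\to\mathbb R$ convex. For some $q>1$,
$$
qu^{-q}\Psi_j(uy)\to\psi_j(y)\qquad(u\to\infty),
$$
uniformly in $j,n$ and locally uniformly in $y$. The $\psi_j$ lie in a fixed set $\mathcal G$ that is compact under locally uniform convergence. Each member of $\mathcal G$ is differentiable, strictly convex and positively homogeneous of degree $q$, and has minimum $1$ on each of the hyperplanes $\{y_l=1\}$ and $\{y_l=-1\}$.

Every log-linear index meets the requirement on $\gamma$ in (A3). Condition (A4) holds with $q=2$ for Gaussian copulas with a fixed nonsingular active block and $\operatorname{Var}(Z^{(j)}\mid Z^{\mathcal M})$ bounded below. For fixed $p$, it also holds for densities proportional to $e^{-\psi}$, where $\psi$ is even, differentiable, strictly convex and homogeneous of degree $q$. This follows from Prékopa's theorem and Laplace's method after rescaling the coordinates. We check in the Appendix that (A4) implies (A2).

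We now define the exponents. For $j\notin\mathcal M$, write the argument of $\psi_j$ as $y=(y_{\mathcal M},y_j)$. For $j\in\mathcal M$, put $\psi_j=\psi_{s+1}$ and let $y_j$ be the $j$th coordinate. Define
$$
Q_j(r,v)=\min\{\psi_j(y)+r(y_j)_+^q:\ y_{\mathcal M}\ge v\},\qquad \theta_j=Q_j(1,\mathbf 1)-Q_j(0,\mathbf 1). \tag{1}
$$
Let $w_j$ be the coordinate $y_j$ of the minimizer for $r=0$ and $v=\mathbf 1$. We orient the inactive covariates so that $w_j\ge0$, enlarging $\mathcal G$ by reflections if necessary. Programs of this type are the standard description of joint tails of Gaussian and other light-tailed vectors [1, 6, 8, 12].

By Lemma 2, active covariates have $\theta_j\ge1$, and inactive covariates with $w_j>0$ have $0<\theta_j<w_j^q$. Hence the set
$$
\mathcal J_\varepsilon=\{j:\varepsilon\le\theta_j\le1-\varepsilon\}
$$
contains only inactive covariates. By compactness, for each $\varepsilon'>0$ there is an $\varepsilon>0$ such that $\mathcal J_\varepsilon$ contains every inactive $j$ with $\varepsilon'\le w_j\le1$.

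Finally, put $g(x)=1/\gamma(x)-1/\gamma_0$, and define a law $P_t$ for $X$ by
$$
E_t[f]=\frac{E[f\omega e^{-tg}]}{E[\omega e^{-tg}]},\qquad m_j(t)=E_t[X^{(j)}],\qquad m_j=m_j(\gamma_0L).
$$
Up to the remainder in (A1), $P_t$ is the law of $X$ given $Y\ge e^t$.

**Theorem 2.** *Assume (A1), (A3), (A4) and*
$$
h^4L^4\log p/k\to0,\qquad \log h=o(L). \tag{2}
$$
*Let $h\ge h^*$ be bounded away from zero, and fix $\varepsilon\in(0,1)$.*

*(a) Uniformly over $j\in\mathcal J_\varepsilon$, we have $m_j=L^{-\theta_j+o(1)}$ and*
$$
\hat d_j=\frac{\gamma_0^2\theta_j^2}{NL^2}\sum_{i=1}^N\Big(\frac{B_im_j}{A_i+B_im_j}\Big)^2\{1+o_P(1)\}.
$$

*(b) At the critical bandwidth, uniformly over all $j$ with $\theta_j\ge\varepsilon$, including $j\in\mathcal M$,*
$$
\hat d_j=\frac{\gamma_0^2\theta_j^2}{NL^2}\{1+o_P(1)\}.
$$

*(c) For supercritical bandwidths, $h^4\hat d_j=L^{-2-2\theta_j+o_P(1)}$ uniformly over $j\in\mathcal J_\varepsilon$. Moreover, there are constants $0<c<C$ such that, with probability tending to one, $cL^{-4}\le h^4\hat d_l\le CL^{-4}$ for all $l\in\mathcal M$.*

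If $k\asymp n^a$ with $0<a<1$, condition (2) permits $\log p=n^{a'}$ for any $a'<a$, and $h$ may grow like any power of $L$. Part (a) also describes the passage between the two regimes. For the Epanechnikov kernel and $h=h^*+L^{-\eta}$ with $\eta>0$, it gives $\hat d_j=L^{-2-2(\theta_j-\eta)_++o_P(1)}$.

Comparing (b) with (c) gives the reversal.

**Theorem 3.** *Under the conditions of Theorem 2, consider all pairs $j\in\mathcal J_\varepsilon$ and $l\in\mathcal J_\varepsilon\cup\mathcal M$ with $\theta_l\ge\theta_j+\varepsilon$. With probability tending to one, simultaneously for these pairs,*
$$
\hat d_j<\hat d_l\ \text{ if $h$ is critical},\qquad \hat d_j>\hat d_l\ \text{ if $h$ is supercritical}.
$$
*In the supercritical case, any threshold that retains one active covariate therefore retains all of $\mathcal J_\varepsilon$. If $\mathcal J_\varepsilon$ is nonempty, then $P(\widehat{\mathcal M}=\mathcal M)\to0$ for every choice of threshold, including data-dependent ones.*

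This does not contradict the sure screening theorem of [16], which places no limit on the size of $\widehat{\mathcal M}$. It shows that the exact recovery obtained there from condition (C5) does not take place in these models.

## 4 Size of the selected set in Gaussian designs

Let $Z\sim N_p(0,\Sigma)$, where $\Sigma$ is a correlation matrix with a fixed nonsingular active block $\Sigma_{\mathcal M}$. For $j\notin\mathcal M$, write
$$
Z^{(j)}=a_j^\top Z^{\mathcal M}+\sigma_je_j,\qquad a_j=\Sigma_{\mathcal M}^{-1}\Sigma_{\mathcal Mj},
$$
with $e_j$ standard normal and independent of $Z^{\mathcal M}$. We assume the following.

- **(G)** The design has this form, $\sigma_j\ge\sigma_0>0$, and all entries of $\Sigma_{\mathcal M}^{-1}\mathbf 1$ are positive.

The last requirement is the condition of Savage [12], and it is automatic if $s=1$. Under (G), $w_j=a_j^\top\mathbf 1$. In our orientation, $w_j$ is the quantity that the irrepresentable condition of Zhao and Yu [17] requires to be less than one. By Theorem 3, *a fixed covariate that satisfies this condition with $w_j\neq0$ outranks every active covariate.*

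Minimizing over $y_j$ in (1) gives
$$
Q_j(1,v)=\min_{y\ge v}\Big\{y^\top\Sigma_{\mathcal M}^{-1}y+\frac{(a_j^\top y)_+^2}{1+\sigma_j^2}\Big\}. \tag{3}
$$
If $a_j\ge0$, the minimum is attained at $y=v$ for $v$ near $\mathbf 1$, and so $\theta_j=w_j^2/(1+\sigma_j^2)$.

To count the covariates that overtake the active set, we must also treat correlations that tend to zero. The boundary lies at $r_n=\sqrt{\log L}/L$.

**Theorem 4.** *Assume (A1), (A3), (G) and (2), and use the Epanechnikov kernel with a supercritical bandwidth. There are positive constants $c_1,c_2,c_3$, depending on the design only through $\Sigma_{\mathcal M}$ and $\sigma_0$, such that the following hold with probability tending to one.*

*(a) Every inactive $j$ with $\|a_j\|_1\le c_1r_n$ ranks below all active covariates.*

*(b) Every inactive $j$ with $a_j\ge0$ and $c_2r_n\le\|a_j\|_1\le1$ ranks above all active covariates.*

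*(c) $R_n\le s+c_3\lambda_{\max}(\Sigma)L^2/\log L$.*

*The order in (c) is sharp. For any $\Lambda_n\ge1$ there are designs with $\lambda_{\max}(\Sigma)=O(\Lambda_n)$ and $P\{R_n\ge\min(p,\Lambda_nL^2/\log L)\}\to1$.*

**Equicorrelation.** Suppose that all correlations equal a fixed $\rho\in(0,1)$. Then $a_j=\rho\mathbf 1/\{1+(s-1)\rho\}$, and (b) gives $P(R_n=p)\to1$. However small $\rho$ is, the active covariates occupy the last $s$ places.

**Autoregressive correlation.** The simulation model of [16] has $\gamma(x)=0.5\exp(-x^{(1)}-\cdots-x^{(4)})$, constant $\omega$, and $\Sigma_{ij}=\rho^{|i-j|}$. Here $\Sigma_{\mathcal M}^{-1}\mathbf 1=(1,1-\rho,1-\rho,1)^\top/(1+\rho)$ and $a_{4+i}=(0,0,0,\rho^i)^\top$. Parts (a) and (b) give
$$
R_n=\min\Big\{p,\ \frac{\log L-\frac12\log\log L}{\log(1/\rho)}+O_P(1)\Big\}.
$$
For fixed $p$, the four active covariates are eventually ranked last.

## 5 Application to penalized tail index regression

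The phenomenon is not specific to the Pickands estimator or to marginal fitting. Consider the exact Pareto model
$$
S(y\mid x)=y^{-\exp(\beta_0^*+x^\top\beta^*)},\qquad y\ge1,
$$
with fixed coefficients, $\beta_l^*>0$ on $\mathcal M$ and $\beta^*_j=0$ elsewhere. In this section, $k$ is the number of responses above a threshold $e^t$, and $\hat E$ is the average over these observations. The $\ell_1$-penalized version of the estimator of [13], with a free intercept, minimizes
$$
\hat E\big[e^{\beta_0+X^\top\beta}(\log Y-t)-\beta_0-X^\top\beta\big]+\lambda\|\beta\|_1. \tag{4}
$$

**Theorem 5.** *Assume (G), $t\to\infty$ and $nP(Y>e^t)/t\to\infty$. Suppose that some inactive covariate has a fixed vector $a_j\ge0$ with $0<\|a_j\|_1\le1$. For every $\varepsilon>0$, with probability tending to one, there is no $\lambda\ge\varepsilon k^{-1/2}$ for which (4) has a minimizer with $\operatorname{sign}(\beta)=\operatorname{sign}(\beta^*)$.*

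The range of $\lambda$ includes the usual choice $\lambda\asymp\sqrt{\log p/k}$. The theorem applies to both designs of Section 4. It applies even with one active and one inactive covariate, at any correlation with $0<|\rho|<1$. It does not conflict with the error bounds of [11], which use a lower eigenvalue condition on the design among the exceedances. That design degenerates here, in the way described in [14].

## 6 Discussion

Small bandwidths are unstable, as observed in [16]. Our results identify a limit on the other side. A compactly supported kernel with a fixed $h<h^*$ still uses a positive fraction of the sample in each fit, and it separates the active covariates under (A2), however strongly they are correlated with the others. Once every window gives positive weight to the maximizer of $\gamma$, weak correlation is enough to reverse the order.

The expansions are in powers of $L=\log(n/k)$ and take effect slowly. The simulation in [16] has $L\approx2.6$, and we make no claim about that sample size. We have not treated nonpositive indices, or the supercritical ranking when $\gamma$ has an interior maximum. Theorem 5 concerns a penalty on the common uniform scale. Standardizing the covariates within the exceedances gives a different estimator, whose selection properties we leave open.

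## Appendix: Proofs of Theorems

The letters $c$ and $C$ denote positive constants that may change between lines and do not depend on $n$, $j$ or $h$. We use Bernstein's inequality and two facts from convex analysis.

- Marginals of log-concave functions are log-concave (Prékopa [9]).
- If finite differentiable convex functions on $\mathbb R^d$ converge pointwise to a finite differentiable function, then the functions and their gradients converge locally uniformly (Rockafellar [10], Theorems 10.8 and 25.7).

For a weight $0\le W\le1$, put
$$
G_W(t)=E[W\omega e^{-t/\gamma}]/E[W],
$$
and define $\tau_W(\ell)$ by $G_W(\tau_W(\ell))=e^{-\ell}$. Since $-(\log G_W)'$ is a weighted mean of $1/\gamma$, we have $\gamma_{\min}\le\tau_W'\le\gamma_0$, where $\gamma_{\min}=\min\gamma$. Since $G_W(0)\asymp1$, we also have $\tau_W(\ell)\ge\gamma_{\min}\ell-C$ for $\ell\ge0$. The population counterpart of $\hat\gamma[W]$ is
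$$
\Gamma[W]=\Pi\Big(\int_{L-\log2}^{L}\tau_W',\ \int_{L-\log4}^{L-\log2}\tau_W'\Big),\qquad \Pi(a,b)=\log_2\frac{e^a-1}{1-e^{-b}}. \tag{5}
$$
Note that $\Pi(a,a)=a/\log2$.

**Lemma 1.** *Assume (A1) and $\log p/k\to0$. For any deterministic family of at most $Np+1$ weights with $E[W]\ge c$,*
$$
\max_W|\hat\gamma[W]-\Gamma[W]|=O_P(\epsilon_n),\qquad \epsilon_n=\sqrt{\log p/k}+e^{-\zeta\gamma_{\min}L}.
$$

*Proof.* Let $\ell\in\{L,L-\log2,L-\log4\}$, $\delta=D\epsilon_n$ and $y_\pm=\exp\{\tau_W(\ell)\pm\delta\}$. Put $S_W(y)=E[WI(Y\ge y)]/E[W]$. By (A1), for a large constant $D$ and all large $n$,
$$
e^\ell S_W(y_+)\le1-c\delta,\qquad e^\ell S_W(y_-)\ge1+c\delta .
$$
The variables $W(X_i)I(Y_i\ge y_\pm)$ and $W(X_i)$ lie in $[0,1]$ and have means at least of order $k/n$. By Bernstein's inequality, each of their sums has relative error at most $c\delta/4$, except with probability $2e^{-c'k\delta^2}\le2p^{-c'D^2}$.

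On these events $\hat S_W(y_+)<e^{-\ell}<\hat S_W(y_-)$, so $|\log\hat U_W(e^\ell)-\tau_W(\ell)|\le\delta$. The union bound gives an exceptional probability $Cp^{1-c'D^2}$, which is small for large $D$ because $p\ge2$. Finally, $\Pi$ is Lipschitz on compact subsets of $(0,\infty)^2$. ∎

Under (2), the error in Lemma 1 is $o_P(h^{-2}L^{-2})$.

**Lemma 2.** *For $\psi\in\mathcal G$ and a coordinate $j$, define $Q(r,v)$, $w$ and $\theta$ as in Section 3.*

*(a) For $r\ge0$, $Q(r,\cdot)$ is convex and differentiable. The vector $\kappa(r)=\nabla_vQ(r,\mathbf 1)/q$ has nonnegative entries with sum $Q(r,\mathbf 1)$.*

*(b) We have $\theta>0$ if and only if $w>0$, and then $Q(2,\mathbf 1)>Q(1,\mathbf 1)$. If $j\in\mathcal M$, then $\theta\ge1$. If $j\notin\mathcal M$ and $w>0$, then $\theta<w^q$.*

*(c) The quantities $w$ and $Q(r,\mathbf 1)$ are continuous in $\psi$.*

*Proof.* The normalization in (A4) gives $\psi(y)\ge\|y\|_\infty^q$. Minimizers are therefore unique and, for $v=\mathbf 1$ and bounded $r$, lie in a compact set that does not depend on $\psi$. This gives (c).

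The function $Q(r,\cdot)$ is convex, nondecreasing and homogeneous of degree $q$. Let $y$ be the minimizer at $v$. Then $Q(r,v+e)$ is at most the objective at $y+(e,0)$, with equality at $e=0$. A convex function touched from above by a differentiable function is differentiable at the point of contact. Euler's identity completes (a).

If $w\le0$, then $\theta=0$. Suppose that $w>0$, and let $y$ be the minimizer for $r\in\{1,2\}$ and $v=\mathbf 1$. If $y_j\le0$, the penalty has zero gradient at $y$. Then $y$ satisfies the first-order condition for $r=0$, which contradicts $w>0$. Hence
$$
Q(r,\mathbf 1)\ge Q(r-1,\mathbf 1)+y_j^q>Q(r-1,\mathbf 1).
$$
For $j\in\mathcal M$ we have $y_j\ge1$, so $\theta\ge1$. For $j\notin\mathcal M$, $\partial_j\psi$ vanishes at the unpenalized minimizer. Slightly decreasing its $j$th coordinate then lowers the penalized objective, so $\theta<w^q$. ∎

By (A3), $g(x)=b^\top x^{\mathcal M}+o(|x^{\mathcal M}|)$ with all $b_l>0$, and $c|x^{\mathcal M}|\le g(x)\le C|x^{\mathcal M}|$. The next lemma is the key step. Log-concavity allows us to differentiate logarithmic tail asymptotics, which yields a limit law.

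**Lemma 3.** *Assume (A1), (A3) and (A4), and let $r\in\{0,1,2\}$. Take any sequence of triples $(t,n,j)$ with $t\to\infty$ and $\psi_j\to\psi$, in which $j$ is either a fixed active index or always inactive. Then*
$$
E[(X^{(j)})^r\omega e^{-tg}]=t^{-Q(r,\mathbf 1)+o(1)} .
$$
*Under the law proportional to $(X^{(j)})^r\,dP_t$, the variable $|tX^{\mathcal M}|$ has a bounded exponential moment of some positive order. Under the same law, the variables $b_ltX^{(l)}$, $l\in\mathcal M$, converge jointly to independent gamma variables with unit scale and shapes $\kappa_l(r)$. Shape zero means the constant zero.*

*Proof.* Put $u=(q\log t)^{1/q}$. Then $\Psi_j(uy)/\log t\to\psi(y)$ locally uniformly, where $\Psi_j=\Psi_{s+1}$ for active $j$. By convexity and $\psi(y)\ge\|y\|_\infty^q$, eventually $\Psi_j(uy)/\log t\ge\|y\|_\infty/2$ for all $\|y\|_\infty\ge1$.

Laplace's method therefore gives, for each of the $s+1$ coordinates,
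$$
\varphi_l(v):=-\frac{\log\bar F_l(uv)}{\log t}\to v_+^q .
$$
By monotonicity this convergence is locally uniform. A second application of Laplace's method gives
$$
H(v):=-\frac{\log E[(X^{(j)})^r;\,Z^{\mathcal M}\ge uv]}{\log t}\to Q(r,v).
$$
The functions $\varphi_l$ and $H$ are convex by Prékopa's theorem. They are differentiable because the density is continuous and decays exponentially. By Lemma 2(a), their gradients converge locally uniformly as well.

Let $\mu(x)=E[(X^{(j)})^r;\,X^{\mathcal M}\le x]$. For $x\in[t^{-2},t^{-1/2}]^s$, define $v$ by $x_l=\bar F_l(uv_l)$. Uniformly on this cube, $v_l^q=-\log x_l/\log t+o(1)$ and
$$
\frac{\partial\log\mu(x)}{\partial\log x_l}=\frac{\partial_lH(v)}{\varphi_l'(v_l)}=\frac{\partial_{v_l}Q(r,v)}{qv_l^{q-1}}+o(1).
$$
These derivatives are bounded on the cube. They tend to $\kappa_l(r)$ when $tx$ stays in a compact subset of $(0,\infty)^s$. Also $\mu(\mathbf 1/t)=t^{-Q(r,\mathbf 1)+o(1)}$.

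Let $\nu_t$ be the measure on $[0,\infty)^s$ with distribution function $\mu(x/t)/\mu(\mathbf 1/t)$. Integrating the derivatives shows that
$$
\nu_t([0,x])\to\prod_lx_l^{\kappa_l(r)}\quad(x>0),\qquad \nu_t([0,a]^s)\le a^C\quad(1\le a\le\sqrt t).
$$
The second bound extends to $a>\sqrt t$, with a larger $C$, because $\mu\le1$ and $\mu(\mathbf 1/t)\ge t^{-C}$. Thus $\nu_t$ converges vaguely to the corresponding product measure $\nu$ and has uniformly polynomial growth.

Since $tg(x/t)\ge c|x|$, there is an $\eta>0$ such that
$$
\int f(x)\,\omega(x/t)e^{-tg(x/t)}\,\nu_t(dx)\to\omega(0)\int f(x)e^{-b^\top x}\,\nu(dx)
$$
for every continuous $f$ with $|f(x)|\le Ce^{\eta|x|}$. All assertions follow. ∎

The quantities $Q_0=Q(0,\mathbf 1)\ge1$ and $\kappa=\kappa(0)$ depend only on the law of $Z^{\mathcal M}$. In Lemma 3, $tg$ converges with all moments to a gamma variable of shape $Q(r,\mathbf 1)$. Taking $r=0$, we obtain, for $l\in\mathcal M$ and each $i\ge1$,
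$$
t^2\operatorname{Var}_t(g)\to Q_0,\qquad t^2\operatorname{Cov}_t(X^{(l)},g)\to\kappa_l/b_l,\qquad E_t|X^{\mathcal M}|^i=O(t^{-i}). \tag{6}
$$
By compactness of $\mathcal G$, every sequence with $t\to\infty$ has a subsequence to which Lemma 3 applies. Comparing $r=1$ with $r=0$ therefore gives, uniformly in $j$ and $n$,
$$
m_j(t)=t^{-\theta_j+o(1)},\qquad -m_j'(t)=\operatorname{Cov}_t(X^{(j)},g)=\frac{m_j(t)}t\{\theta_j+o(1)\}. \tag{7}
$$
In particular, $m_j(t)\sim m_j$ whenever $t\sim\gamma_0L$. Comparing $r=2$ with $r=1$ and using Lemma 2(b), we get, uniformly over $\theta_j\ge\varepsilon$,
$$
E_t[(X^{(j)})^2(1+tg)]=o(m_j(t)). \tag{8}
$$

**Lemma 4.** *Assume (A1), (A3) and (A4). Consider weights with $E[W]\ge c$ and $E_t[W]\ge t^{-C}$ for $t\ge C$. Put $J=[L-\log4,L]$ and $\Delta_W=\tau_W'-\tau_1'$. Uniformly in $W$ and $\ell\in J$, the point $t=\tau_W(\ell)$ satisfies $t\sim\gamma_0L$, and*
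$$
\Delta_W(\ell)=-\{\gamma_0^2+o(1)\}\frac{\operatorname{Cov}_t(W,g)}{E_t[W]}+\frac{\gamma_0Q_0+o(1)}{L^2}\log\frac{E_t[W]}{E[W]}. \tag{9}
$$
*Moreover, $\Gamma[W]-\Gamma[1]=\int_J\pi_W\Delta_W$, where the signed functions $\pi_W$ are uniformly bounded and $\int_J\pi_W\to1$ uniformly.*

*Proof.* We have $G_W(t)=G_1(t)E_t[W]/E[W]$. By Lemma 3, $-\log G_W(t)=t/\gamma_0+O(\log t)$, so $\tau_W(\ell)\sim\gamma_0L$.

Put $\bar g_W(t)=E_t[Wg]/E_t[W]$. For each $\eta>0$, $0\le\bar g_W(t)\le\eta+t^Ce^{-\eta t}$. Hence
$$
\tau_W'(\ell)=\{1/\gamma_0+\bar g_W(\tau_W(\ell))\}^{-1}\to\gamma_0 .
$$
With $t=\tau_W(\ell)$ and $t'=\tau_1(\ell)$, it follows that
$$
\Delta_W(\ell)=-\{\gamma_0^2+o(1)\}\Big\{\frac{\operatorname{Cov}_t(W,g)}{E_t[W]}+\bar g_1(t)-\bar g_1(t')\Big\}.
$$
Since $\bar g_1'(t)=-\operatorname{Var}_t(g)$, (6) gives $\bar g_1(t)-\bar g_1(t')=-\{Q_0+o(1)\}(t-t')/(\gamma_0L)^2$. The identity $G_W(t)=G_1(t')$ and the mean value theorem give
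$$
t-t'=\{\gamma_0+o(1)\}\log(E_t[W]/E[W]). \tag{10}
$$
This proves (9).

For the last assertion, apply the mean value theorem to $\Pi$ in (5). Both arguments tend to $\gamma_0\log2$, and $\partial_a\Pi+\partial_b\Pi=1/\log2$ on the diagonal. ∎

**Lemma 5.** *Assume (A1), (A3) and (G). Define $u$ by $\bar\Phi(u)=1/t$, and put $\xi=u(Z^{\mathcal M}-u\mathbf 1)$. Then $E_te^{\eta|\xi|}=O(1)$ for some $\eta>0$. There is also an $\varepsilon_0\in(0,1)$ such that, for all large $t$ and all inactive $j$ with $a_j\ge0$ and $w_j\le\varepsilon_0$,*
$$
\operatorname{Cov}_t(X^{(j)},g)\ge\frac{c\,w_j\,\phi(w_ju)}{ut}. \tag{11}
$$
*Here $\phi$ and $\bar\Phi$ are the standard normal density and survival function.*

*Proof.* Under (G), $\kappa=\Sigma_{\mathcal M}^{-1}\mathbf 1$. Under $P_t$, the density of $\xi$ is proportional to
$$
\omega\exp\{-\kappa^\top\xi-\xi^\top\Sigma_{\mathcal M}^{-1}\xi/(2u^2)-tg\},
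$$
and $tX^{(l)}=\bar\Phi(u+\xi_l/u)/\bar\Phi(u)\to e^{-\xi_l}$ pointwise.

The normal hazard rate at $z$ is at least $z$, so $tX^{(l)}\ge\exp\{\min(|\xi_l|,u^2)/2\}$ for $\xi_l\le0$. For $\xi_l<-u^2$ we also use $\xi_l^2/u^2+e^{u^2/2}\ge2|\xi_l|e^{u^2/4}/u$. Together with $\kappa>0$, these bounds show that the displayed function is at most $Ce^{-c|\xi|}$.

Dominated convergence now gives the exponential moment. It also shows that the variables $b_le^{-\xi_l}$ converge to independent gamma variables, with $tg$ converging to their sum. A unit-scale gamma variable has covariance $1$ with its logarithm, and $tg$ has bounded moments by (6). Therefore $\operatorname{Cov}_t(\xi_l,tg)\to-1$.

Put $\tilde a=a_j/(1+\sigma_j^2)^{1/2}$ and $\tilde w=\tilde a^\top\mathbf 1=\|\tilde a\|_1$. The conditional law of $Z^{(j)}$ given $Z^{\mathcal M}$ is the same under $P_t$ as under $P$. Hence
$$
E_t[X^{(j)}\mid Z^{\mathcal M}]=\bar\Phi(\tilde a^\top Z^{\mathcal M})=\bar\Phi(\tilde wu)-\frac{\phi(\tilde wu)}u\int_0^{\tilde a^\top\xi}e^{-\tilde wy-y^2/(2u^2)}\,dy .
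$$
For small $\varepsilon_0$, the integral equals $\tilde a^\top\xi+O(\tilde w^3)$ in $L^2(P_t)$. Thus
$$
\operatorname{Cov}_t(X^{(j)},g)=\frac{\tilde w\,\phi(\tilde wu)}{ut}\{1+o(1)+O(\tilde w^2)\}.
$$
Since $w_j/\sqrt2\le\tilde w\le w_j$, (11) follows. ∎

**Proof of Theorem 1.** Let $W$ be $1$ or one of the $W_{ji}$, and put $\alpha_W=\inf\{1/\gamma(x):W(x)>0\}$. For each $\eta>0$, continuity and (A2) give $E[W;\,1/\gamma\le\alpha_W+\eta]\ge c_\eta>0$, uniformly in $W$. Consequently,
$$
\alpha_W\le-(\log G_W)'(t)\le\alpha_W+2\eta+Ce^{-\eta t}/c_\eta .
$$
By (5), $\Gamma[W]\to1/\alpha_W$ uniformly. Lemma 1 gives the first assertion.

For inactive $j$, every supremum in $d_j$ equals $\gamma_0$. For active $j$, the bandwidth condition provides a window whose closure excludes $x_*^{(j)}$. The supremum over that window is less than $\gamma_0$. ∎

To see that (A4) implies (A2), note that the $\Psi_j$ are uniformly bounded on compact sets and, by convexity, satisfy $\Psi_j(z)\ge c|z|-C$. The variables $Z^{(j)}$ are therefore tight and have uniformly bounded densities. Hence $\bar F_j^{-1}(I)$ contains an interval of length bounded below within a fixed compact set. On compact sets the joint densities are uniformly bounded below, which gives (A2).

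**Proof of Theorem 2.** For the bandwidths considered, $W_{ji}$ is a smooth function of $X^{(j)}\in[0,1]$, and
$$
W_{ji}=A_i+B_iX^{(j)}+O\{h^{-2}(X^{(j)})^2\},\qquad B_i\asymp h^{-2}. \tag{12}
$$
Let $\theta_j\ge\varepsilon$. By (7) and (8),
$$
E_t[W_{ji}]=A_i+B_im_j(t)\{1+o(1)\},\qquad \operatorname{Cov}_t(W_{ji},g)=\frac{B_im_j(t)}t\{\theta_j+o(1)\}.
$$
If $h\le2$, the first expression is at least $t^{-C}$. If $h>2$, then $W_{ji}\ge c$ and $W_{ji}=1+O(h^{-2})$. In both cases Lemma 4 applies, and the logarithm in (9) is $O(h^{-2}\log L)$. Together with Lemma 1, this gives, uniformly in $j$,
$$
\hat\gamma[W_{ji}]-\hat\gamma[1]=-\frac{\gamma_0\theta_j}L\,\frac{B_im_j}{A_i+B_im_j}\{1+o(1)\}+O_P\Big(\frac{\log L}{h^2L^2}\Big). \tag{13}
$$

For $j\in\mathcal J_\varepsilon$, the first term has modulus at least $h^{-2}L^{-2+\varepsilon+o(1)}$ and dominates the second. This proves (a).

At the critical bandwidth, $A_N=0$ and $A_i>0$ for $i<N$. Since $m_j\to0$, (13) equals $-\gamma_0\theta_j/L+o_P(1/L)$ for $i=N$, and $o_P(1/L)$ for $i<N$. This proves (b).

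For supercritical bandwidths, $W_{ji}\ge A_N\ge c$, so the first assertion of (c) follows from (a). For $l\in\mathcal M$, combining (6) and (12) with Lemmas 1 and 4 gives
$$
\hat\gamma[W_{li}]-\hat\gamma[1]=-\frac1{L^2}\Big\{\frac{B_i\kappa_l}{A_ib_l}+\gamma_0Q_0\log\frac{E[W_{li}]}{A_i}\Big\}+o_P(h^{-2}L^{-2}).
$$
The expression in braces is $O(h^{-2})$. For $i=N$, its first term is nonnegative. Its second term is at least $ch^{-2}$, because $z_N>1/2$ implies
$$
K((z_N-x)/h)-K(z_N/h)\ge ch^{-2}x(2z_N-x)\ge0,\qquad 0\le x\le1 .
$$
This proves both bounds for $\hat d_l$. ∎

**Proof of Theorem 3.** The exponents are uniformly bounded, and $\theta_l\ge1$ for $l\in\mathcal M$. The two inequalities follow from Theorem 2(b) and 2(c), respectively. ∎

**Proof of Theorem 4.** All weights are bounded below, so Lemma 4 applies to every $W=W_{ji}$. For $t\sim\gamma_0L$, the quantity $u$ in Lemma 5 satisfies $u\sim\sqrt{2\log L}$.

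(a) The conditional mean $E[W\mid Z^{\mathcal M}]$ is a function of $a_j^\top Z^{\mathcal M}$ with Lipschitz constant $Ch^{-2}$. By Lemma 5 and (6),
$$
|\operatorname{Cov}_t(W,g)|\le\frac{C\|a_j\|_1}{h^2ut},\qquad |E_t[W]-E[W]|\le\frac{C\|a_j\|_1u}{h^2}.
$$
Lemmas 1 and 4 then give, uniformly in $j$,
$$
h^2L^2\hat d_j^{1/2}\le C\|a_j\|_1/r_n+o_P(1).
$$
For small $c_1$, this is less than the lower bound for active covariates in Theorem 2(c).

(b) Here $w_j=\|a_j\|_1$. The range $\varepsilon_0\le w_j\le1$ is covered by Theorem 3, so let $c_2r_n\le w_j\le\varepsilon_0$. Put $t_n=\tau_1(L)$. By (10), $\tau_W(\ell)=t_n+O(1)$ on $J$. Also,
$$
\partial_t\operatorname{Cov}_t(W,g)=-E_t[(W-E_tW)(g-E_tg)^2]=O(h^{-2}t^{-2}),
$$
$$
\partial_tE_t[W]=-\operatorname{Cov}_t(W,g)=O(h^{-2}t^{-1}).
$$
Lemma 4 therefore yields
$$
\Gamma[W]-\Gamma[1]=-\{\gamma_0^2+o(1)\}\frac{\operatorname{Cov}_{t_n}(W,g)}{E_{t_n}[W]}+O(h^{-2}L^{-2}).
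$$
The difference $W_{jN}-W_{j1}$ equals $2(z_N-z_1)h^{-2}X^{(j)}$ plus a constant. Hence, with probability tending to one, for all these $j$,
$$
h^2L^2\hat d_j^{1/2}\ge cL^2\operatorname{Cov}_{t_n}(X^{(j)},g)-C\ge c\,\frac{w_j}{r_n}\,\phi(w_ju)-C,
$$
where the last step is (11).

If $w_j\le1/u$, the right side is at least $cc_2-C$. If $1/u<w_j\le\varepsilon_0$, it is at least $L^{1-\varepsilon_0^2+o(1)}$. For large $c_2$, both bounds exceed the upper bound for active covariates in Theorem 2(c).

(c) We have
$$
\sum_{j\notin\mathcal M}\|a_j\|_1^2\le C\sum_{l\in\mathcal M}(\Sigma^2)_{ll}\le Cs\lambda_{\max}(\Sigma).
$$
At most $C\lambda_{\max}(\Sigma)/r_n^2$ inactive covariates can therefore have $\|a_j\|_1>c_1r_n$, and (a) gives the bound.

For sharpness, put $a=c_2r_n$ and $m=\min(p-s,\lceil\Lambda_n/r_n^2\rceil)$. Let $m$ inactive covariates have $Z^{(j)}=aZ^{(1)}+\sqrt{1-a^2}\,e_j$, and let the others have $Z^{(j)}=e_j$, with all $e_j$ independent. Then $\lambda_{\max}(\Sigma)\le1+s+ma^2=O(\Lambda_n)$. By (b), $P(R_n\ge s+m)\to1$. ∎

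**Proof of Theorem 5.** We condition on $k$, noting that $k/t\to\infty$ in probability. The exceedances are independent, with $X\sim P_t$. The variable $T=(\log Y-t)/\gamma(X)$ is standard exponential and independent of $X$.

For $\beta$ supported on $\mathcal M$, put
$$
V=(1,tX^{\mathcal M}),\qquad \delta=\big(\beta_0-\beta_0^*,\ (\beta_{\mathcal M}-\beta^*_{\mathcal M})/t\big),\qquad \mathcal L(\delta)=\hat E[Te^{\delta^\top V}-\delta^\top V].
$$
Up to an additive constant, $\mathcal L$ is the unpenalized part of (4). Suppose that a minimizer has the correct signs for some $\lambda\ge\varepsilon k^{-1/2}$. The optimality conditions give
$$
\nabla\mathcal L(\delta)=-t\lambda(0,\mathbf 1),\qquad \big|\hat E[(Te^{\delta^\top V}-1)X^{(j)}]\big|\le\lambda. \tag{14}
$$
All estimates below hold uniformly over such pairs $(\lambda,\delta)$.

We first locate $\delta$. The equation for $\delta_1$ in (14) implies $\lambda\le\hat E[X^{(1)}]=O_P(1/t)$. We also have $\nabla\mathcal L(0)=O_P(k^{-1/2})$. Since $\kappa>0$, Lemma 3 shows that $E_t[VV^\top]$ tends to a nonsingular matrix $\mathcal H$. It also shows that, with probability tending to one,
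$$
\nabla^2\mathcal L\succeq\hat E[Te^{-|V|}VV^\top]\succeq cI
$$
on the unit ball. By convexity and $\beta_{\mathcal M}>0$,
$$
c\min(|\delta|,|\delta|^2)\le\delta^\top\{\nabla\mathcal L(\delta)-\nabla\mathcal L(0)\}\le\lambda\|\beta^*\|_1+|\delta|\,O_P(k^{-1/2}).
$$
Thus $\delta=o_P(1)$. By the exponential moment in Lemma 3, $\nabla\mathcal L(\delta)-\nabla\mathcal L(0)=\{\mathcal H+o_P(1)\}\delta$. As $k^{-1/2}=o(t\lambda)$, we obtain
$$
\delta=-t\lambda\{\mathcal H^{-1}(0,\mathbf 1)+o_P(1)\}. \tag{15}
$$

We now evaluate the second expression in (14). Since $0<w_j\le1$, we have $\theta_j<1$. Hence $tm_j(t)\to\infty$ and $km_j(t)\to\infty$. By Lemma 3 with $r=1$,
$$
\frac{\hat E[TX^{(j)}V]}{m_j(t)}\to v_*:=\big(1,(\kappa_l(1)/b_l)_{l\in\mathcal M}\big)
$$
in probability, because the variance of the left side is $O\{1/(km_j(t))\}$. The same lemma gives $\hat E[TX^{(j)}|V|^2e^{\eta|V|}]=O_P(m_j(t))$ for small $\eta$. A Taylor expansion and (15) now yield
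$$
\hat E[(Te^{\delta^\top V}-1)X^{(j)}]=O_P(k^{-1/2})-\lambda\,tm_j(t)\{\chi+o_P(1)\},\qquad \chi=v_*^\top\mathcal H^{-1}(0,\mathbf 1).
$$
The limit of $tX^{\mathcal M}$ has independent coordinates with means $\kappa_l/b_l$ and variances $\kappa_l/b_l^2$. By (3), $\kappa(1)=\kappa+w_ja_j/(1+\sigma_j^2)$. Therefore
$$
\chi=\sum_{l\in\mathcal M}\frac{b_l\{\kappa_l(1)-\kappa_l\}}{\kappa_l}=\frac{w_j}{1+\sigma_j^2}\sum_{l\in\mathcal M}\frac{b_la_{jl}}{\kappa_l}>0 .
$$
Since $tm_j(t)\to\infty$ and $k^{-1/2}\le\lambda/\varepsilon$, the inequality in (14) fails with probability tending to one. ∎
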